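\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{Proof of #1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Affine invariant generalizations of the simplicial depth: which kernels of $p+1$ observations are monotone under symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The simplicial depth on $\R^p$ is zero outside the convex hull of the support, and dilating the random simplex to avoid this destroys monotonicity. Working with absolutely continuous distributions, we find all the affine invariant functions that are the expectation of a bounded kernel of $p+1$ observations and that do not increase along rays from the center of any centrally symmetric distribution. Although the kernel is only assumed measurable, these functions form a finite dimensional cone, described by submodular functions on subsets of a cube. The cone contains an increasing family of $2^p-1$ depths that starts with the simplicial depth. The $k$-th one vanishes at infinity and equals $k/2^p$ at a center of central symmetry. For $p\geq2$ and $k>2^{p-1}$ it is positive on the whole space and, under central symmetry, strictly decreasing along every ray from the center. If monotonicity is required under angular symmetry, together with vanishing at infinity, only the multiples of the simplicial depth remain. This characterization fails for kernels of $p+2$ observations.\\

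\noindent\textbf{Keywords}: Barycentric coordinates, monotonicity, multivariate symmetry, outsiders, simplicial depth, submodular function.
\end{abstract}

\section{Introduction}

A statistical data depth ranks the points of $\R^p$, $p\geq 1$, by their centrality with respect to a distribution $P$. A classical example is the simplicial depth of \citet{Liu},
\[
d_S(x;P)=\mathbb{P}\bigl(x\in\triangle[X_1,\dots,X_{p+1}]\bigr),
\]
where $\triangle[X_1,\dots,X_{p+1}]$ is the simplex spanned by independent draws from $P$. It is affine invariant and vanishes at infinity. If $P$ is absolutely continuous and angularly symmetric, it is also maximal at the center and nonincreasing along rays from it. \citet{ZS} built the general notion of depth on these four properties. Since $d_S$ is the expectation of a bounded kernel, it is estimated by a $U$-statistic. This underlies its asymptotic theory \citep{AG,NWJ} and its Monte Carlo computation \citep{GKN}.

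All the points outside the convex hull of the support have simplicial depth zero. Such outsiders cannot be ranked, and depth based classifiers \citep{LCL} need a separate rule for them \citep{LMM}. For the Tukey depth, remedies were given by \citet{ELL} and \citet{ND}. One may also turn to a different construction, such as the projection depth \citep{Zuo}, which requires an optimization over directions.

For the simplicial depth the problem was addressed by \citet{FNA}, who made two proposals. The first dilates the simplex about its centroid by a factor $\sigma$. It keeps a kernel of $p+1$ observations but, as they note, it loses maximality and monotonicity. The second enlarges the distribution. It has the four properties under central symmetry, but each simplex uses $(p+1)^2$ observations, and it performed somewhat worse in their simulations. If $P$ has bounded support, both proposals are zero outside a bounded set. This raises the question of whether the simplex can be enlarged in some other way at no cost in properties.

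We answer this question by classifying, for absolutely continuous distributions, all the affine invariant bounded kernels of $p+1$ observations that are monotone under symmetry. The answer depends on the notion of symmetry. Under angular symmetry no enlargement is possible: up to a constant factor, $d_S$ is the only solution that vanishes at infinity. To our knowledge this is the first axiomatic characterization of the simplicial depth. Under central symmetry there is a finite dimensional cone of solutions. It contains the functions
\begin{equation}\label{eq:intro}
d_k(x;P)=\mathbb{P}\bigl(\text{fewer than $k$ subsets of the barycentric coordinates of $x$ have negative sum}\bigr)
\end{equation}
for $1\leq k<2^p$, the coordinates being taken in $\triangle[X_1,\dots,X_{p+1}]$. Here $d_1=d_S$, every $d_k$ has the four properties under central symmetry, and $d_k$ is positive everywhere when $k>2^{p-1}$.

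Several ingredients have antecedents. Counting the faces crossed by a segment is the idea of Liu's proof of monotonicity. The value of $d_k$ at the center comes from the sign changes of \citet{Fisher}, as do the typical value theorem of \citet{Hartigan} and the value $2^{-p}$ for $d_S$ \citep{Wendel}. The hyperplanes on which a subset sum vanishes form the resonance arrangement, whose relation with threshold functions is discussed by \citet{GMP}. The necessity proofs use polarization \citep{Halmos} and perturbations of widely separated magnitudes, similar to the stretched configurations of \citet{BMN}. A univariate result in a related spirit is due to \citet{Robbins}, who showed that distribution-free tolerance limits must be order statistics.

Section \ref{sec:sym} relates symmetry to barycentric coordinates. Section \ref{sec:class} contains the two classification theorems. Section \ref{sec:rank} studies the depths \eqref{eq:intro} and their sample versions. All proofs are in the supplementary material.

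\section{Symmetry and barycentric coordinates}\label{sec:sym}

\emph{Throughout, every distribution with respect to which a depth is computed is absolutely continuous.} We write $m=p+1$ and $[m]=\{1,\dots,m\}$, and $X=(X_1,\dots,X_m)$ has law $P^m$. The distribution $P$ is \emph{centrally symmetric} about $\theta$ if $X_1-\theta$ and $\theta-X_1$ have the same law. It is \emph{angularly symmetric} about $\theta$ if this holds after dividing both by $\|X_1-\theta\|$, which is a weaker requirement.

\begin{definition}\label{def:type}
A function $D$ is of \emph{simplicial type} if $D(x;P)=\E\,h(x;X_1,\dots,X_m)$ for a bounded Borel function $h$, and $D(Tx;P\circ T^{-1})=D(x;P)$ for all $x$, $P$ and invertible affine maps $T$.
\end{definition}

We say that $D$ \emph{vanishes at infinity} if $D(x;P)\to0$ as $\|x\|\to\infty$ for every $P$. It is \emph{monotone under central (angular) symmetry} if $t\mapsto D(\theta+tv;P)$ is nonincreasing on $[0,\infty)$ for every $v\in\R^p$ and every $P$ that is centrally (angularly) symmetric about $\theta$. This includes maximality at the center.

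Let $\Lambda$ and $\Lambda_0$ be the sets of vectors of $\R^m$ with coordinate sum $1$ and $0$, respectively. We call an affinely independent tuple $z=(z_1,\dots,z_m)$ of points of $\R^p$ a simplex. The barycentric coordinates $\lambda(x;z)\in\Lambda$ are defined by $x=\sum_i\lambda_i(x;z)z_i$.

\begin{proposition}\label{prop:rep}
The functions of simplicial type are exactly the functions
\[
D_\phi(x;P)=\E\,\phi(\lambda(x;X)),
\]
with $\phi:\Lambda\to\R$ bounded, Borel and invariant under permutations of the coordinates. The kernel $\phi$ is unique up to null sets, and $D_\phi$ is continuous in $x$.
\end{proposition}

We identify kernels that agree almost everywhere. The simplicial depth has kernel $\I(\min_i\lambda_i\geq0)$, where $\I$ denotes an indicator. The dilation by $\sigma>0$ has kernel $\I(\min_i\lambda_i\geq(1-\sigma)/m)$.

Let $\J$ be the family of nonempty proper subsets of $[m]$, and put
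\[
\lambda_J=\sum_{j\in J}\lambda_j,\qquad N(\lambda)=\#\{J\in\J:\lambda_J<0\}.
\]
Since $\lambda_J+\lambda_{J^c}=1$ on $\Lambda$, we have $0\leq N\leq2^p-1$. The hyperplanes $W_J=\{\lambda\in\Lambda:\lambda_J=0\}$, $J\in\J$, are called \emph{walls}, and the components of the complement of their union are called \emph{chambers}. Let $W_J^\circ$ be the set of points of $W_J$ that lie on no other wall. If $\phi$ is constant on each chamber, its \emph{jump} $\Delta_J\phi(\lambda)$ at $\lambda\in W_J^\circ$ is its value on the adjacent chamber where $\lambda_J>0$ minus its value on the adjacent chamber where $\lambda_J<0$.

Let $\rho_J$ change the signs of the coordinates indexed by $J$. For $\lambda\in W_J$ and $I\subset[m]$,
\begin{equation}\label{eq:rho}
(\rho_J\lambda)_I=\lambda_{I\setminus J}-\lambda_{I\cap J}=\lambda_{(I\setminus J)\cup(J\setminus I)}.
\end{equation}
Thus $\rho_J$ permutes the subset sums of a point of $W_J$. In particular it maps $W_J^\circ$ onto itself and preserves $N$ there. The next result explains the role of the walls: a wall does not move when the corresponding vertices are reflected in a point.

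\begin{proposition}\label{prop:flip}
Let $z$ be a simplex, $J\in\J$ and $\theta\in\R^p$, with $\lambda_J(\theta;z)\neq1/2$. Let $T_J^\theta z$ be obtained by replacing $z_j$ with $2\theta-z_j$ for all $j\in J$. Then $T^\theta_Jz$ is a simplex and
\[
\lambda_J(x;T_J^\theta z)=\frac{\lambda_J(x;z)}{2\lambda_J(\theta;z)-1},\qquad x\in\R^p.
\]
Moreover, $\lambda(x;T_J^\theta z)=\rho_J\lambda(x;z)$ whenever $\lambda_J(x;z)=0$.
\end{proposition}

\section{Monotone generalizations of the simplicial depth}\label{sec:class}

\subsection{Classification under central symmetry}

The solutions are described in terms of the cube $V=\{-1,1\}^m$. Its symmetries are the signed permutations of the coordinates. We write $\one=(1,\dots,1)$, and $C+s$ for $C\cup\{s\}$.

\begin{definition}
A \emph{cap} is a set of the form $C(a)=\{s\in V:s^\top a>1\}$ with $a\in\R^m$. A real function $\Psi$ on the caps is \emph{submodular} if
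\begin{equation}\label{eq:sub}
\Psi(C+s)+\Psi(C+s')-\Psi(C)-\Psi(C+s+s')\geq0
\end{equation}
whenever $C=C(a)$ and exactly two vertices, $s$ and $s'$, have inner product $1$ with $a$.
\end{definition}

The four sets in \eqref{eq:sub} are caps, as is seen by perturbing $a$. For $\lambda\in\Lambda$ we have $(\rho_J\one)^\top\lambda=1-2\lambda_J$. Hence $C(\lambda)$ lists the subsets with negative sum, and $\#C(\lambda)=N(\lambda)$.

\begin{theorem}\label{thm:central}
For a function $D_\phi$ of simplicial type on $\R^p$, $p\geq1$, the following are equivalent.
\begin{itemize}
\item[(i)] $D_\phi$ is monotone under central symmetry.
\item[(ii)] $\phi$ is constant on each chamber, and $\Delta_J\phi(\lambda)=\Delta_J\phi(\rho_J\lambda)\geq0$ for all $J\in\J$ and $\lambda\in W_J^\circ$.
\item[(iii)] There is a submodular function $\Psi$ on the caps, invariant under the symmetries of the cube and with $\Psi(\emptyset)=0$, such that on every chamber
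\begin{equation}\label{eq:pot}
\phi(\lambda)=\Psi(C(\lambda)+\one)-\Psi(C(\lambda)).
\end{equation}
\end{itemize}
The function $\Psi$ in (iii) is unique.
\end{theorem}

Monotonicity therefore forces a measurable kernel to take finitely many values. No nonconstant continuous kernel is monotone under central symmetry. Neither is the dilation by any $\sigma>0$ other than $\sigma=1$, because the facets of the dilated simplex do not lie on walls. On the other hand, $\Psi(C)=-(\#C)^2$ satisfies \eqref{eq:sub} strictly. So the solutions form a polyhedral cone whose dimension is the number of nonempty caps up to symmetry.

\begin{proposition}\label{prop:inf}
Let the kernel $\phi$ be constant on each chamber. Then $D_\phi$ vanishes at infinity if and only if $\phi=0$ on the chambers where $N=2^p-1$.
\end{proposition}

Theorem \ref{thm:central} and Proposition \ref{prop:inf} together list all the functions of simplicial type that have the four properties of a depth under central symmetry.

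\subsection{Characterization of the simplicial depth under angular symmetry}

\begin{theorem}\label{thm:angular}
Let $D_\phi$ be of simplicial type on $\R^p$, $p\geq1$.
\begin{itemize}
\item[(i)] $D_\phi$ is monotone under angular symmetry if and only if there are constants $\gamma_0\geq\dots\geq\gamma_p$ such that $\phi(\lambda)=\gamma_r$ when $\lambda$ has exactly $r$ negative coordinates.
\item[(ii)] $D_\phi$ is monotone under angular symmetry and vanishes at infinity if and only if $D_\phi=\gamma\, d_S$ for a constant $\gamma\geq0$.
\end{itemize}
\end{theorem}

Thus, among functions of simplicial type, the properties proved by \citet{Liu} already imply depth zero outside the convex hull of the support. One more observation removes this obstruction.

\begin{proposition}\label{prop:sharp}
For each $p\geq1$ there is an affine invariant function that is the expectation of a bounded kernel of $p+2$ observations, is monotone under angular symmetry, vanishes at infinity, and is positive for all $x$ and $P$.
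\end{proposition}

For $p\geq2$ the example is the integrated dual depth of \citet{CF}, with directions normal to hyperplanes through $p$ observations.

\section{Definition and properties of the rank enlarged simplicial depth}\label{sec:rank}

The choice $\Psi(C)=\min(\#C,k)$ in Theorem \ref{thm:central} gives the depths announced in \eqref{eq:intro}.

\begin{definition}
For an integer $1\leq k<2^p$, the \emph{$k$-th enlargement} of a simplex $z$ is $\triangle^{(k)}[z]=\{x:N(\lambda(x;z))<k\}$. The \emph{rank enlarged simplicial depth} is $d_k(x;P)=\mathbb{P}(x\in\triangle^{(k)}[X])$.
\end{definition}

The name refers to the fact that, on a chamber, $N(\lambda)+1$ is the rank of $\sum_i\lambda_i$ among the sums $\sum_i\pm\lambda_i$ in decreasing order. The sets $\triangle^{(k)}[z]$ are closed and increase with $k$, and $\triangle^{(1)}[z]$ is the simplex itself. In the plane, $\triangle^{(2)}[z]$ is the triangle whose sides have midpoints $z_1,z_2,z_3$. The set $\triangle^{(3)}[z]$ is then the union of three strips, each bounded by a side of $z$ and its parallel through the opposite vertex.

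\begin{theorem}\label{thm:rank}
Let $1\leq k<2^p$ and let $P$ be absolutely continuous.
\begin{itemize}
\item[(i)] $d_k$ is affine invariant, continuous in $x$ and vanishes at infinity.
\item[(ii)] If $P$ is centrally symmetric about $\theta$, then $d_k(\cdot;P)$ is nonincreasing along rays from $\theta$ and $d_k(\theta;P)=k/2^p$.
\item[(iii)] If $k\leq2^{p-1}$ and $P$ has bounded support, then $d_k(\cdot;P)$ is zero outside a bounded set.
\item[(iv)] If $k>2^{p-1}$, which requires $p\geq2$, then $d_k(x;P)>0$ for all $x\in\R^p$. If in addition $P$ is centrally symmetric about $\theta$, then $d_k(\cdot;P)$ is strictly decreasing along every ray from $\theta$.
\end{itemize}
\end{theorem}

Part (iv) needs no condition on the support or the moments of $P$. Together with affine invariance, it shows that for $k>2^{p-1}$ and elliptically symmetric $P$ the depth is a strictly decreasing function of the Mahalanobis distance, also beyond the support. For these $k$ the depth of the center exceeds $1/2$, whereas its simplicial depth is $2^{-p}$.

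In two situations the rank enlargements are the only possibilities.

\begin{corollary}\label{cor}
(i) For $p=2$, a function of simplicial type is monotone under central symmetry and vanishes at infinity if and only if it is a nonnegative linear combination of $d_1$, $d_2$ and $d_3$.

(ii) Let $p\geq2$ and let $K\subsetneq\Lambda$ be closed, convex and permutation invariant, with nonempty interior. Then $\mathbb{P}(\lambda(x;X)\in K)$ is monotone under central symmetry if and only if it equals $d_1$ or $d_2$.
\end{corollary}

Given independent draws $X_1,\dots,X_n$ from $P$, with $n\geq m$, the sample version of $d_k$ is
\[
d_{k,n}(x)=\binom{n}{m}^{-1}\sum_{i_1<\dots<i_m}\I\bigl(x\in\triangle^{(k)}[X_{i_1},\dots,X_{i_m}]\bigr).
\]

\begin{proposition}\label{prop:sample}
Almost surely, $\sup_x|d_{k,n}(x)-d_k(x;P)|\to0$. If $k>2^{p-1}$ and $P$ is centrally symmetric about $\theta$, any maximizers of $d_{k,n}$ converge to $\theta$ almost surely.
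\end{proposition}

\section{Concluding remarks}

The loss of monotonicity observed by \citet{FNA} has a geometric cause. In a monotone enlargement, every boundary hyperplane must stay in place when some set of vertices is reflected in the center, and only the walls do so. Under central symmetry the walls leave enough room for a depth that is positive everywhere when $p\geq2$. Under angular symmetry the reflected vertices may also be rescaled, and only the hyperplanes of the original facets survive.

The results concern absolutely continuous distributions, and the positivity in Theorem \ref{thm:rank} is a property of the population depth. By Proposition \ref{prop:sample}, for $k>2^{p-1}$ the sample depth is eventually positive on any given compact set, but for fixed $n$ it still has zeros. We have not studied its finite sample performance in classification. We have also not determined the extreme rays of the cone for $p\geq3$, or the kernels that are monotone only under elliptical symmetry.

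\clearpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{\Alph{section}}

\section{Proofs}

For a bounded symmetric function $g$ of $m$ points and distributions $Q_1,\dots,Q_m$, inclusion and exclusion gives the polarization identity
\begin{equation}\label{eq:pol}
m!\int g\,d(Q_1\otimes\dots\otimes Q_m)=\sum_{\emptyset\neq I\subset[m]}(-1)^{m-\#I}\int g\,d\Bigl(\sum_{i\in I}Q_i\Bigr)^m.
\end{equation}
In particular, if $\int g\,dQ^m=0$ for all absolutely continuous $Q$, then $g=0$ almost everywhere (a.e.).

\begin{proof}[Proposition \ref{prop:rep}]
Each $D_\phi$ is of simplicial type, since barycentric coordinates are affine invariant. Conversely, let $D$ be of simplicial type and let $g$ be the symmetrization of $h(0;\cdot)$. By translation invariance, $D(x;P)=\E\,g(X_1-x,\dots,X_m-x)$. This is continuous in $x$ because translation is continuous in $L^1$.

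By invariance and \eqref{eq:pol}, each invertible matrix $A$ satisfies $g(Az)=g(z)$ a.e., where $Az=(Az_1,\dots,Az_m)$. By Fubini's theorem, almost every $z$ satisfies $g(Az)=g(z)$ for almost every $A$. Fix a simplex $q$ and put $q^\lambda=(q_i-\sum_j\lambda_jq_j)_{i\in[m]}$. Define $\phi(\lambda)=\E\,g(Gq^\lambda)$, with $G$ a standard Gaussian matrix. Every simplex $z$ is an invertible linear image of $q^{\lambda(0;z)}$, so $g(z)=\phi(\lambda(0;z))$ a.e.

The map $z\mapsto\lambda(0;z)$ is a surjective submersion, so a Borel subset of $\Lambda$ is null exactly when its preimage is null. Hence $\phi$ agrees a.e.\ with its symmetrization, and it is unique by \eqref{eq:pol}.
\end{proof}

\begin{proof}[Proposition \ref{prop:flip}]
Write $z'=T_J^\theta z$. If $\alpha\in\R^m$ and $\alpha_J=0$, then $\sum_i(\rho_J\alpha)_iz_i'=\sum_i\alpha_iz_i$, and $\rho_J\alpha$ has the same coordinate sum as $\alpha$. The affine function $\lambda_J(\cdot;z)$ equals $0$ at $z_i'$ for $i\notin J$, and equals $2\lambda_J(\theta;z)-1\neq0$ at $z'_j$ for $j\in J$. So any affine dependence $\alpha$ of $z'$ has $\alpha_J=0$. Then $\rho_J\alpha$ is an affine dependence of $z$, and $\alpha=0$. Thus $z'$ is a simplex. The first formula holds at the vertices of $z'$, hence everywhere. The second follows by taking $\alpha=\lambda(x;z)$.
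\end{proof}

We now introduce notation for the walls crossed by a segment. Fix $y\neq y'$ in $\R^p$. Every pair of distinct points of $\Lambda$ equals $(\lambda(y;z),\lambda(y';z))$ for some simplex $z$, and these coordinates are rational in $z$. It follows that, for almost every $z$, the functions $\lambda_J(\cdot;z)$, $J\in\J$, are nonconstant on the line through $y$ and $y'$, and their zeros on this line differ from each other and from $y$ and $y'$. Let $\kappa^J(z)\in W_J^\circ$ be the barycentric coordinates of the zero of $\lambda_J(\cdot;z)$, and let
\[
E_J=\{z:\lambda_J(y;z)\,\lambda_J(y';z)<0\}.
\]
Both $\kappa^J$ and $E_J$ are unchanged if $y$ and $y'$ are exchanged. If $\phi$ is constant on each chamber, then for almost every $z$
\begin{equation}\label{eq:cross}
\phi(\lambda(y;z))-\phi(\lambda(y';z))=\sum_{J\in\J}\I(z\in E_J)\,\Delta_J\phi(\kappa^J(z))\,\sgn\lambda_J(y;z).
\end{equation}

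The proof of Theorem \ref{thm:central} needs two lemmas. The first turns monotonicity for symmetric distributions into a two-sided bound for arbitrary ones.

\begin{lemma}\label{lem:far}
Let $D_\phi$ be monotone under central symmetry. For every absolutely continuous $Q$ and all $y\neq y'$,
\begin{equation}\label{eq:far1}
|D_\phi(y;Q)-D_\phi(y';Q)|\leq2\sup|\phi|\sum_{J\in\J}Q^m(E_J).
\end{equation}
If $\phi$ is constant on each chamber, then also
\begin{equation}\label{eq:far2}
|D_\phi(y;Q)-D_\phi(y';Q)|\leq\sum_{J\in\J}\int_{E_J}\Delta_J\phi(\rho_J\kappa^J)\,dQ^m.
\end{equation}
\end{lemma}

\begin{proof}[Lemma \ref{lem:far}]
By symmetry in $y$ and $y'$, it suffices to bound $D_\phi(y';Q)-D_\phi(y;Q)$ from above. After a translation, $y=0$ and $y'=v$. For $R>0$ let $\theta=-Rv$, and let $P_R$ be the equal mixture of $Q$ and its reflection in $\theta$. Monotonicity gives $D_\phi(0;P_R)\geq D_\phi(v;P_R)$, that is,
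\begin{equation}\label{eq:mix}
\sum_{J\subset[m]}\int f_J(R,z)\,dQ^m(z)\geq0,\qquad f_J(R,z)=\phi(\lambda(0;T^\theta_Jz))-\phi(\lambda(v;T^\theta_Jz)).
\end{equation}
The term $J=\emptyset$ is $D_\phi(y;Q)-D_\phi(y';Q)$.

We average \eqref{eq:mix} with $M_L[f]=(\log L)^{-1}\int_1^Lf(R)\,dR/R$ and let $L\to\infty$. If $\psi$ is bounded and Borel and $a\neq0$, a linear substitution gives
\[
\int_1^L\psi(aR+b)\frac{dR}{R}=\int_1^L\psi(r\sgn a)\frac{dr}{r}+O(1).
\]
Therefore
\begin{equation}\label{eq:log}
M_L[\psi(aR+b)-\psi(a'R+b')]\to0\quad\text{if }aa'>0.
\end{equation}
For $J=[m]$ we have $\lambda(tv;T^\theta_Jz)=\lambda(-(2R+t)v;z)$, so $M_L[f_J(\cdot,z)]\to0$ by \eqref{eq:log}.

Let $J\in\J$, and let $t_*v$ be the zero of $\lambda_J(\cdot;z)$ on the line $\R v$. By Proposition \ref{prop:flip}, for almost every $z$,
\[
\lambda(tv;T_J^0z)=\rho_J\kappa^J+(t-t_*)\nu
\]
for some $\nu\in\Lambda_0$ with $\nu_J\neq0$. The tuple $T_J^\theta z$ is obtained from $T_J^0z$ by adding $-2Rv$ to the vertices indexed by $J$. With respect to it, the coefficients $\rho_J\kappa^J+u\nu$ represent the point $(t_*+u-2Ru\nu_J)v$. Hence, except for at most one value of $R$,
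\begin{equation}\label{eq:explicit}
\lambda(tv;T_J^\theta z)=\rho_J\kappa^J+\frac{t-t_*}{1-2R\nu_J}\,\nu.
\end{equation}
If $z\notin E_J$, then $t-t_*$ has the same sign for $t=0$ and $t=1$. So \eqref{eq:log}, with $\psi(r)=\phi(\rho_J\kappa^J+\nu/r)$, gives $M_L[f_J(\cdot,z)]\to0$. On $E_J$ we use $|f_J|\leq2\sup|\phi|$. Dominated convergence yields \eqref{eq:far1}.

Finally, let $z\in E_J$, so that $0<t_*<1$. As $R\to\infty$, the point \eqref{eq:explicit} tends to $\rho_J\kappa^J\in W_J^\circ$, and its sum over $J$ is asymptotic to $(t_*-t)/(2R)$. This is positive for $t=0$ and negative for $t=1$. If $\phi$ is constant on each chamber, it follows that $f_J(R,z)\to\Delta_J\phi(\rho_J\kappa^J)$, which yields \eqref{eq:far2}.
\end{proof}

We shall apply these bounds to distributions made of $m$ small clusters. The difficulty is that a sample may contain several points of the same cluster. The second lemma chooses the clusters so that the walls of such samples miss the segment. Let $U_1,\dots,U_p$ be independent and uniform on $(1,2)$, and for $a\in\R^p$ let $Q^{(n)}_a$ be the law of $a+(e^{-nU_1},\dots,e^{-nU_p})$.

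\begin{lemma}\label{lem:cluster}
For each $\lambda^0\in\Lambda$ there are a simplex $q^0$ with $\lambda(0;q^0)=\lambda^0$, an open neighborhood $\mathcal U$ of $q^0$ and an open ball $B$ centered at $0$ with the following property. If the image of $\pi:[m]\to[m]$ omits an index $i$ with $\lambda_i^0\neq0$, then
\[
\bigl(Q^{(n)}_{q_{\pi(1)}}\otimes\dots\otimes Q^{(n)}_{q_{\pi(m)}}\bigr)(E_J)\to0\quad\text{as }n\to\infty
\]
for all $q\in\mathcal U$, all $J\in\J$ and all distinct $y,y'\in B$.
\end{lemma}

\begin{proof}[Lemma \ref{lem:cluster}]
Let $\ell_J(x;z)$ be the determinant with columns $(z_i-x,\I(i\in J))$, $i\in[m]$. By Cramer's rule, $\lambda_J(x;z)=\ell_J(x;z)/\ell_{[m]}(x;z)$, and the denominator does not depend on $x$. Thus $z\in E_J$ requires $\ell_J(y;z)\ell_J(y';z)<0$. Put $z_i=q_{\pi(i)}+\xi_i$ and expand in monomials of the $mp$ coordinates of $\xi$:
\[
\ell_J(x;z)=\sum_\alpha c_\alpha(x,q)\,\xi^\alpha .
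\]
We keep only the coefficients that are not identically zero. Each is a polynomial in the vectors $q_i-x$ with $i$ in the image of $\pi$.

Take any simplex $q^1$ with $\lambda(0;q^1)=\lambda^0$. Up to a factor, the only linear relation among its vertices is $\sum_i\lambda_i^0q_i^1=0$. By the hypothesis on $\pi$, the vectors $q_i^1$ with $i$ in the image of $\pi$ are linearly independent. So for any $(x,q)$ some matrix $A$ sends them to the vectors $q_i-x$, and then $c_\alpha(0,Aq^1)=c_\alpha(x,q)$. Hence $A\mapsto c_\alpha(0,Aq^1)$ is a nonzero polynomial.

There are finitely many triples $(\pi,J,\alpha)$. Choose an invertible $A$ at which none of these polynomials vanishes, and put $q^0=Aq^1$. Choose $B$ and $\mathcal U$ so that each $c_\alpha$ has a constant nonzero sign on $B\times\mathcal U$.

Under the product law in the statement we can write $\xi^\alpha=\exp(-n\alpha^\top U)$, with $U$ uniform on $(1,2)^{mp}$. Almost surely a single $\alpha$ minimizes $\alpha^\top U$. For large $n$, both $\ell_J(y;z)$ and $\ell_J(y';z)$ then have the sign of that $c_\alpha$. Dominated convergence finishes the proof.
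\end{proof}

\begin{proof}[Theorem \ref{thm:central}]
\emph{(ii) implies (i).} Let $P$ be centrally symmetric about $\theta$, and let $y\neq y'$ with $y$ on the segment from $\theta$ to $y'$. On $E_J$, the number $\lambda_J(y;z)$ has the sign of $\tau=\lambda_J(\theta;z)$. The map $T_J^\theta$ preserves $P^m$. By Proposition \ref{prop:flip} and (ii), it also preserves $E_J$ and $\Delta_J\phi(\kappa^J)$, and it changes $\tau$ to $\tau/(2\tau-1)$. For $\tau\notin\{0,1/2\}$,
\[
\frac12\Bigl(\sgn\tau+\sgn\frac{\tau}{2\tau-1}\Bigr)=\I(\tau>1/2).
\]
Integrating \eqref{eq:cross} therefore gives
\begin{equation}\label{eq:decrease}
D_\phi(y;P)-D_\phi(y';P)=\sum_{J\in\J}\int_{E_J}\Delta_J\phi(\kappa^J(z))\,\I\bigl(\lambda_J(\theta;z)>1/2\bigr)\,dP^m(z)\geq0.
\end{equation}

\emph{(i) implies that $\phi$ is constant on each chamber.} Let $\lambda^0$ lie in a chamber, so that all its coordinates are nonzero. Take $q^0$, $\mathcal U$ and $B$ from Lemma \ref{lem:cluster}, shrunk so that $\lambda(x;q)$ lies in this chamber on $B\times\mathcal U$. Fix $y=0$, $y'\in B\setminus\{0\}$ and $q\in\mathcal U$. Let $Q$ be a mixture of $Q^{(n)}_{q_1},\dots,Q^{(n)}_{q_m}$ with fixed weights. Then $Q^m$ is a mixture of the product laws indexed by maps $\pi:[m]\to[m]$. If $\pi$ is bijective, each $E_J$ has probability zero for large $n$. Otherwise Lemma \ref{lem:cluster} applies. Hence $Q^m(E_J)\to0$ for all $J$.

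Let $g(z)=\phi(\lambda(y';z))-\phi(\lambda(0;z))$. By \eqref{eq:far1} and \eqref{eq:pol},
\[
\int g\,d\bigl(Q^{(n)}_{q_1}\otimes\dots\otimes Q^{(n)}_{q_m}\bigr)\to0\qquad\text{for every }q\in\mathcal U.
\]
As a function of $q$, the left side is an average of translates of $g$ by vectors tending to zero, so it converges to $g$ in $L^1_{\rm loc}$. Thus $g=0$ a.e.\ on $\mathcal U$, for each $y'$. By Fubini's theorem there are $q$ arbitrarily close to $q^0$ such that $y'\mapsto\phi(\lambda(y';q))$ is a.e.\ constant on $B$. For $q$ close enough, $\lambda(B;q)$ is a neighborhood of $\lambda^0$. So $\phi$ is locally a.e.\ constant on the chamber, and therefore a.e.\ constant on it. From now on we use the version of $\phi$ that is constant on each chamber.

\emph{(i) implies the conditions on the jumps.} Let $\lambda^0\in W_J^\circ$, and put $\delta=\Delta_J\phi(\lambda^0)$ and $\delta'=\Delta_J\phi(\rho_J\lambda^0)$. Take $q^0$, $\mathcal U$ and $B$ from Lemma \ref{lem:cluster}, shrunk so that $\lambda(x;q)$ stays in a ball about $\lambda^0$ that meets no other wall. On the part of $W_J$ in this ball, $\Delta_J\phi=\delta$ and $\Delta_J\phi\circ\rho_J=\delta'$. Choose $y,y'\in B$ with $\lambda_J(y;q^0)>0>\lambda_J(y';q^0)$, and let
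\begin{equation}\label{eq:Q}
Q=\sum_iw_iQ^{(n)}_{q_i^0},\qquad w_i>0,\quad\sum_iw_i=1.
\end{equation}
The bijective $\pi$ have total weight $w=m!\prod_iw_i$ in $Q^m$. For such $\pi$ and large $n$, exactly one wall is crossed, namely $W_{\pi^{-1}(J)}$. By the symmetry of $\phi$, these $\pi$ contribute $w\delta$ to $D_\phi(y;Q)-D_\phi(y';Q)$ and $w\delta'$ to the right side of \eqref{eq:far2}.

If $\#J\geq2$, all coordinates of $\lambda^0$ are nonzero. By Lemma \ref{lem:cluster} the other $\pi$ contribute $o(1)$ to both sides, so $|\delta|\leq\delta'$. If $J=\{j\}$, the lemma covers all the nonbijective $\pi$ except those with image $[m]\setminus\{j\}$. Take $w_i=\eta$ for $i\neq j$. The exceptional maps have total weight $O(\eta^{p+1})$, whereas $w\sim m!\,\eta^p$. Letting $n\to\infty$ and then $\eta\to0$ gives $|\delta|\leq\delta'$ again. The same argument at $\rho_J\lambda^0$ gives $|\delta'|\leq\delta$. Hence $\delta=\delta'\geq0$.

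\emph{(iii) implies (ii).} The kernel \eqref{eq:pot} is constant on each chamber. Its jump at $\lambda\in W_J^\circ$ is the left side of \eqref{eq:sub} with $C=C(\lambda)$, $s=\one$ and $s'=\rho_J\one$, so it is nonnegative. The symmetry $\rho_J$ of the cube exchanges $s$ and $s'$ and sends $C(\lambda)$ to $C(\rho_J\lambda)$. So the jumps at $\lambda$ and $\rho_J\lambda$ agree.

\emph{(ii) implies (iii).} Consider the hyperplanes $H_s=\{a\in\R^m:s^\top a=1\}$, $s\in V$. The regions into which they divide $\R^m$ correspond bijectively to the caps, through $a\mapsto C(a)$. Let $sa$ denote the coordinatewise product. If $a$ lies on $H_s$ only, then $sa$ lies in a chamber of $\Lambda$. Given a polygonal path that crosses the hyperplanes transversally and one at a time, give a crossing of $H_s$ at $a$ the weight $\phi(sa)$ if $s$ enters the cap, and $-\phi(sa)$ if it leaves. This weight depends only on the ordered pair of adjacent regions.

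Suppose that $a$ lies on exactly two hyperplanes $H_s$ and $H_{s'}$, and let $J=\{i:s_i\neq s_i'\}$. Then $J\in\J$, $sa\in W_J^\circ$ and $s'a=\rho_J(sa)$. A small loop around $H_s\cap H_{s'}$ at $a$ has total weight $\pm(\Delta_J\phi(sa)-\Delta_J\phi(s'a))=0$. No flat of codimension two lies on three of the hyperplanes, because no three vertices of the cube are collinear. Any closed path can be contracted in $\R^m$ by a homotopy in general position, which avoids the flats of codimension three and crosses those of codimension two finitely often. So every closed path has total weight zero.

Define $\Psi(C(a))$, for $a$ in a region, as the total weight of a path from $0$ to $a$. Then $\Psi(\emptyset)=0$, and crossing $H_{\one}=\Lambda$ gives \eqref{eq:pot}. A signed permutation applied to both $s$ and $a$ only permutes the coordinates of $sa$, so $\Psi$ is invariant. The left side of \eqref{eq:sub} equals $\Delta_J\phi(sa)\geq0$. Finally, \eqref{eq:pot} and invariance determine the increment of $\Psi$ between any two adjacent regions, which proves uniqueness.
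\end{proof}

\begin{proof}[Proposition \ref{prop:inf}]
Let $\|x_n\|\to\infty$ with $x_n/\|x_n\|\to v$, and put $\mu(z)=\lambda(v;z)-\lambda(0;z)\in\Lambda_0$. For almost every $z$, all $\mu_J(z)$, $J\in\J$, are nonzero. Then $\lambda(x_n;z)$ eventually lies in the chamber $\Gamma(z)$ on which $\sgn\lambda_J=\sgn\mu_J(z)$ for all $J\in\J$. Since $\mu_{J^c}=-\mu_J$, we have $N=2^p-1$ on $\Gamma(z)$. By dominated convergence, $D_\phi(x_n;P)\to\E\,\phi(\Gamma(X))$. Passing to subsequences, this proves sufficiency.

If $D_\phi$ vanishes at infinity, then $\phi(\Gamma(z))=0$ a.e.\ by \eqref{eq:pol}. Let $\lambda$ lie in a chamber with $N=2^p-1$. Each $\lambda_J$, $J\in\J$, is then negative or larger than $1$, so $(\lambda-\one/m)_J$ has the sign of $\lambda_J$. Every nonzero vector of $\Lambda_0$ is of the form $\mu(z)$. Hence this chamber equals $\Gamma(z)$ on a nonempty open set of $z$, and $\phi$ vanishes on it.
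\end{proof}

\begin{proof}[Theorem \ref{thm:angular}]
(i) Suppose that $\phi$ has the stated form. Let $P$ be angularly symmetric about $\theta$, and let $y\neq y'$ with $y$ on the segment from $\theta$ to $y'$. Only the singletons $J=\{j\}$ contribute to \eqref{eq:cross}, and their jumps are nonnegative. Condition on the $X_i$ with $i\neq j$. They span a hyperplane and determine both $E_J$ and $\kappa^J$. On $E_J$, we have $\lambda_j(y;X)>0$ exactly when $X_j$ is on the same side of this hyperplane as $\theta$. By angular symmetry this has probability at least $1/2$. So each term of \eqref{eq:cross} has nonnegative expectation.

Conversely, let $D_\phi$ be monotone under angular symmetry. By Theorem \ref{thm:central}, $\phi$ is constant on each chamber and has nonnegative jumps. We show that $\Delta_J\phi=0$ when $\#J\geq2$, for which we may assume $p\geq2$. The key is the following improvement of \eqref{eq:far1}:
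\begin{equation}\label{eq:far3}
|D_\phi(y;Q)-D_\phi(y';Q)|\leq2\sup|\phi|\sum_{j=1}^mQ^m(E_{\{j\}}).
\end{equation}

As before, take $y=0$, $y'=v$ and $\theta=-Rv$. Let $Z_i$ have law $Q$ and $U_i$ be uniform on $(1,2)$, all independent. The equal mixture of the laws of $Z_1$ and $\theta-U_1(Z_1-\theta)$ is angularly symmetric about $\theta$. So \eqref{eq:mix} holds, in expectation, with $T_J^\theta z$ replaced by the tuple $Z^J$ whose entries are $Z_i$ for $i\notin J$ and $\theta-U_j(Z_j-\theta)$ for $j\in J$.

Let $J\neq\emptyset$. Apply the linear map that fixes $v^\perp$ pointwise and divides $v$ by $R$; this does not change barycentric coordinates. As $R\to\infty$, the images of $y$ and $y'$ tend to $0$. The image of $Z^J$ tends to the tuple $\zeta$ given by
\[
\zeta_i=\Pi Z_i\quad(i\notin J),\qquad\zeta_j=-(1+U_j)v-U_j\Pi Z_j\quad(j\in J),
\]
where $\Pi$ is the orthogonal projection onto $v^\perp$. The law of $\zeta$ has a density on the linear space of tuples with $\zeta_i\in v^\perp$ for $i\notin J$.

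We claim that almost surely $\zeta$ is a simplex and $\lambda(0;\zeta)$ lies on no wall, except for $W_J$ when $\#J=1$. Each of these conditions is the nonvanishing of a polynomial, so one example suffices. Take a simplex $\zeta$ with $\lambda(0;\zeta)$ in a chamber if $\#J\geq2$, and in $W_J^\circ$ if $\#J=1$. In both cases the $\zeta_i$ with $i\notin J$ span a linear space of dimension at most $p-1$, and an orthogonal map moves them into $v^\perp$. This proves the claim.

Consequently, for large $R$, the segment from $y$ to $y'$ crosses no wall of $Z^J$ if $\#J\geq2$. If $J=\{j\}$, it can only cross the hyperplane through the $Z_i$, $i\neq j$, and it does so exactly when $Z\in E_{\{j\}}$. Dominated convergence and an exchange of $y$ and $y'$ give \eqref{eq:far3}.

Now let $\lambda^0\in W_J^\circ$ with $\#J\geq2$, and take $y$, $y'$ and $Q$ as in \eqref{eq:Q}. As $n\to\infty$, the left side of \eqref{eq:far3} tends to $w|\Delta_J\phi(\lambda^0)|$ and the right side tends to $0$. So this jump is zero. Hence $\phi$ is constant on each convex set obtained by prescribing the signs of $\lambda_1,\dots,\lambda_m$. By symmetry its value $\gamma_r$ depends only on the number $r$ of negative coordinates. The differences $\gamma_r-\gamma_{r+1}$ are jumps, so they are nonnegative.

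(ii) Let $1\leq r\leq p$ and choose $\mu\in\Lambda_0$ with $r$ negative coordinates and $\mu_J\neq0$ for all $J\in\J$. For large $R$, the point $\one/m+R\mu$ has $r$ negative coordinates and lies in a chamber with $N=2^p-1$. By Proposition \ref{prop:inf}, a function as in (i) vanishes at infinity exactly when $\gamma_1=\dots=\gamma_p=0$.
\end{proof}

In the next two proofs, $S$ is the set on which a Borel density of $P$ is positive.

\begin{proof}[Proposition \ref{prop:sharp}]
Let $p\geq2$. Let $u$ be a unit normal to the hyperplane through $X_1,\dots,X_p$, and let $D(x;P)$ be the probability that $u^\top x$ lies between $u^\top X_{p+1}$ and $u^\top X_{p+2}$. This is affine invariant. If $F_u$ is the distribution function of the projection of $P$ on $u$, then
\[
D(x;P)=2\,\E\bigl[F_u(u^\top x)(1-F_u(u^\top x))\bigr].
\]
Under angular symmetry $F_u(u^\top\theta)=1/2$, so the integrand is nonincreasing along rays from $\theta$. For each $v\neq0$ we have $u^\top v\neq0$ almost surely, so $D$ vanishes at infinity.

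Given $x$, choose $a,b$ in the support with $a-x$ and $b-x$ linearly independent. The integrand is positive on the nonempty open set of directions with $u^\top(a-x)\,u^\top(b-x)<0$. This set has positive probability. Indeed, $p$ independent uniform points in a small ball about a Lebesgue density point of $S$ all lie in $S$ with probability close to $1$, while their normal line is uniformly distributed.

For $p=1$ and $a\neq b$, let
\[
G(x;a,b)=\frac{2x-a-b}{2(\max\{x,a,b\}-\min\{x,a,b\})},
\]
which is strictly increasing in $x$ with limits $-1$ and $1$. Put
\[
D(x;P)=1-\E\,|G(x;X_1,X_2)-G(X_3;X_1,X_2)|.
\]
This is affine invariant. By exchangeability $\E\,G(X_3;X_1,X_2)=0$, so $D$ vanishes at infinity. Given $X_1$ and $X_2$, the mean absolute difference is nondecreasing as $x$ moves away from a median of $P$, and strictly increasing beyond the set of medians. Hence $D$ is monotone and positive.
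\end{proof}

\begin{proof}[Theorem \ref{thm:rank}]
(i) The kernel $\phi=\I(N<k)$ is symmetric, constant on each chamber, and zero where $N=2^p-1$. Propositions \ref{prop:rep} and \ref{prop:inf} apply.

(ii) For $\lambda\in W_J^\circ$ we have $\Delta_J\phi(\lambda)=\I(N(\lambda)=k-1)$. By \eqref{eq:rho}, condition (ii) of Theorem \ref{thm:central} holds, which gives monotonicity.

For the value at the center, take $\theta=0$ and $\lambda=\lambda(0;X)$. Almost surely the numbers $s^\top\lambda$, $s\in V$, are distinct and nonzero. The tuple $(s_iX_i)_i$ has the law of $X$, and the origin has coordinates $s\lambda/(s^\top\lambda)$ in it. These are the same for $s$ and $-s$. If $s^\top\lambda>0$, then
\[
N\bigl(s\lambda/(s^\top\lambda)\bigr)=\#\{s'\in V:s'^\top\lambda>s^\top\lambda\}.
\]
As $s$ runs over the $2^p$ vertices with $s^\top\lambda>0$, this takes each of the values $0,\dots,2^p-1$ once. So $N(\lambda(0;X))$ is uniform on these values, and $d_k(0;P)=k/2^p$.

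(iii) It suffices to show that $\{\lambda\in\Lambda:N(\lambda)<2^{p-1}\}$ is bounded. Suppose that $\|\lambda^n\|\to\infty$ and $\lambda^n/\|\lambda^n\|\to\mu$. Then $\mu\in\Lambda_0$ and some $\mu_i\neq0$. Two subsets that differ only in $i$ cannot both have zero sum, so at least $2^p$ subset sums of $\mu$ are nonzero. By complementation half of them are negative. Hence $N(\lambda^n)\geq2^{p-1}$ eventually.

(iv) Fix a nonzero $\mu\in\Lambda_0$. For $x\in\R^p$, $\lambda\in\Lambda$, $R>0$ and an invertible linear map $A:\Lambda_0\to\R^p$, define a simplex $z$ by
\begin{equation}\label{eq:z}
z_i=x+A\bigl((e_i-\lambda)/R-\mu\bigr),
\end{equation}
where $e_1,\dots,e_m$ is the canonical basis of $\R^m$. Evaluating at the vertices shows that
\begin{equation}\label{eq:zcoord}
\lambda(x';z)=\lambda+R\mu+RA^{-1}(x'-x),\qquad x'\in\R^p.
\end{equation}
The set $\mathcal A_x=\{A:x-A\mu\in S\}$ has positive measure. Moreover, the function $A\mapsto\I(x+A\nu\in S)$ depends continuously in $L^1_{\rm loc}$ on $\nu\neq0$. To see this, approximate the indicator of $S$ by continuous functions, and note that $A\mapsto A\nu$ sends Lebesgue measure on a bounded set to a measure whose density is bounded, locally uniformly in $\nu$. By dominated convergence we obtain the following.
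\begin{itemize}
\item[$(*)$] In a bounded set of parameters with $A\in\mathcal A_x$, the measure of those for which $z\notin S^m$ tends to zero as $R\to\infty$.
\end{itemize}
Here $A$ carries Lebesgue measure, and $(x,\lambda)$ may carry any finite measure.

\emph{Positivity.} Let $\mu=e_1-e_2$. The points $\one/m+R\mu$, $R>1$, lie in one chamber $\Gamma$. On it $\lambda_J<0$ exactly when $2\in J$ and $1\notin J$, so $N=2^{p-1}<k$. By convexity, $\Gamma+R\mu\subset\Gamma$ for $R>0$. Fix $x$. By $(*)$, for large $R$ there is a set of positive measure of pairs $(\lambda,A)$, with $\lambda\in\Gamma$, for which $z\in S^m$. For these, $\lambda(x;z)\in\Gamma$ by \eqref{eq:zcoord}. The map $(\lambda,A)\mapsto z$ is a diffeomorphism onto an open set. So these $z$ form a subset of $S^m$ of positive Lebesgue measure, and $d_k(x;P)>0$.

\emph{Strict monotonicity.} The function $N$ takes the values $2^{p-1}$ and $2^p-1$ on unbounded chambers. Take a ball of $\Lambda$ that contains all the bounded components of all the sets $W_J^\circ$. Since $p\geq2$, two such chambers can be joined outside this ball by a path that crosses the walls one at a time. At each crossing $N$ changes by one. Hence some $W_J^\circ$ has an unbounded component $F$ on which $N=k-1$, that is, $\Delta_J\phi=1$. As $F$ is convex and relatively open, there is a nonzero $\mu\in\Lambda_0$ with $\mu_J=0$ and $F+R\mu\subset F$ for all $R>0$.

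Let $y\neq y'$ with $y$ on the segment from $\theta$ to $y'$. Consider the triples $(x,\lambda,A)$ such that $x$ is in the open segment between $y$ and $y'$, $\lambda\in F$, $A\in\mathcal A_x$ and $(A^{-1}(\theta-x))_J>0$. They form a set of positive measure in a space of dimension $1+(p-1)+p^2=mp$. Indeed, $(A^{-1}(\theta-x))_J$ is nonzero a.e., and composing $A$ with the reflection of $\Lambda_0$ in $\{\nu:\nu_J=0\}$ changes its sign while preserving $\mathcal A_x$.

By \eqref{eq:zcoord}, $\lambda(x;z)\in F$ and $\lambda_J(\theta;z)=R(A^{-1}(\theta-x))_J$. By $(*)$, for large $R$ there is thus a set of positive measure of triples for which
\[
z\in S^m\cap E_J,\qquad\kappa^J(z)\in F,\qquad\lambda_J(\theta;z)>1/2.
\]
The triple is recovered smoothly from $z$, since $x$ is the only zero of $\lambda_J(\cdot;z)$ on the line through $y$ and $y'$. So these $z$ cannot form a null set, and the right side of \eqref{eq:decrease} is positive.
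\end{proof}

\begin{proof}[Corollary \ref{cor}]
Sufficiency in both parts follows from Theorem \ref{thm:rank}.

(i) A nonempty cap is connected in the graph of the cube. So the caps of sizes $1$, $2$ and $3$ are a vertex, an edge and a path with two edges, and each is unique up to symmetry. By \eqref{eq:pot}, $\phi$ is a function of $N$ where $N\leq2$. It is zero where $N=3$, by Proposition \ref{prop:inf}. Its jumps are nonnegative, so it is nonincreasing in $N$. Hence it is a nonnegative combination of the kernels $\I(N<k)$, $k=1,2,3$.

(ii) By Theorem \ref{thm:central}, $K$ is a union of closed chambers. It is therefore a polyhedron with facets on walls. As the jumps are nonnegative, the facet inequalities have the form $\lambda_J\geq0$. Let $r$ be the least size of a set $J$ that occurs. By permutation invariance all the sets of size $r$ occur, and their inequalities imply those for larger sets by averaging. So
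\[
K=\{\lambda\in\Lambda:\lambda_J\geq0\text{ whenever }\#J=r\}.
\]
For $r=1$ this is $\{N<1\}$, and for $r=2$ it is $\{N<2\}$.

Suppose that $r\geq3$ and $\#J=r$. The jump at $\lambda\in W_J^\circ$ is $\I(\max_{j\in J}\lambda_j<\min_{i\notin J}\lambda_i)$. Put $b=1/(m-r)$. Take $\lambda\in W_J^\circ$ with the coordinates outside $J$ close to $b$, with $r-1$ coordinates in $J$ close to $3b/4$, and with the remaining one close to $-3(r-1)b/4$. The jump is $1$ at $\lambda$ and $0$ at $\rho_J\lambda$, contrary to Theorem \ref{thm:central}.
\end{proof}

\begin{proof}[Proposition \ref{prop:sample}]
The event $x\in\triangle^{(k)}[z]$ is a fixed Boolean combination of sign conditions on the polynomials $\ell_J(x;z)$ from the proof of Lemma \ref{lem:cluster}. So these events, indexed by $x$, form a jointly measurable Vapnik--Chervonenkis class. The $U$-statistics indexed by a measurable bounded VC-subgraph class of kernels converge to their means uniformly and almost surely \citep[Corollary 3.3]{AG}. This is the first claim. The second follows from it because, by Theorem \ref{thm:rank}, $d_k(\cdot;P)$ is continuous, vanishes at infinity and has $\theta$ as its only maximizer.
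\end{proof}

\end{document}
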